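# ZetaSweep: Global Zeroth-Order Tensor-Train Optimization with Optimal Query Complexity at Fixed Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-train (TT) adapter describes a weight tensor with $D$ entries by $d$ parameters, where $D$ can be exponential in $d$. Zeroth-order methods such as AdaZeta perturb these parameters, and their analyses bound a gradient norm. We ask whether a number of loss values proportional to $d$ is enough to find a *global* minimizer.

Suppose the loss is smooth and strongly convex in the weight tensor, with condition number $\kappa$, and its minimizer has the prescribed TT ranks. We show that $O(d\kappa^{5/2}\log(\kappa/\varepsilon))$ values give relative accuracy $\varepsilon$, starting from zero and using polynomially many arithmetic operations. Nothing is assumed about the ranks of the gradients or the singular values of the minimizer. For each fixed $\kappa\ge2$, and formats whose mode sizes and common rank cap are at least two, this is optimal: the query complexity is $\Theta(d\log(1/\varepsilon))$ for small $\varepsilon$. Bounds linear in $d$ also hold for competing with the best adapter when the minimizer has high rank, and for reaching approximate stationarity in all low-rank directions when the loss is smooth but nonconvex. The method works with ranks above the target and needs loss values accurate to an inverse polynomial in $D$ and the other parameters.

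## 1 Introduction

Zeroth-order (ZO) fine-tuning trains a model from forward passes alone (Malladi et al., 2023). Its worst-case cost grows with dimension: accelerated random search on a smooth, strongly convex function of $D$ variables uses $O(D\sqrt\kappa\log(1/\varepsilon))$ values (Nesterov and Spokoiny, 2017). AdaZeta (Yang et al., 2024) therefore trains only the $d$ parameters of TT adapters, and increases the number of queries during training.

The hope is that a problem with a $d$-parameter solution costs as much as a $d$-dimensional problem. The convergence bound of Yang et al. does not decide this, because it concerns the gradient with respect to the TT factors. That gradient vanishes at the all-zero factors for every smooth loss. Recent guarantees on fixed-rank matrix manifolds also concern stationarity (Wang et al., 2026).

Other structured ZO methods assume that the *gradients* are nearly sparse or nearly low-rank (Cai et al., 2022; Allen et al., 2026). A low-rank solution implies neither property. De Vazelhes et al. (2022) handle sparse solutions by hard thresholding, but tensor trains have no comparably tractable projection. Estimating the full gradient and then truncating it also runs into trouble. A Gaussian estimate from $Q\ll D$ queries has error of order $\sqrt{D/Q}$ times the gradient norm, which makes the usual truncation bounds useless.

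We propose ZetaSweep, which measures and truncates a gradient step in a single pass over the modes. The queries at each mode are confined to the subspace selected at the earlier modes. Our contributions are as follows.

- For smooth, strongly convex losses with a low-rank minimizer, we obtain global convergence with a number of values linear in $d$, in polynomial time. The query bound has no further dependence on $D$ or on the tensor order. It is optimal for fixed $\kappa\ge2$ in the standard formats of Theorem 3.
- With enlarged ranks, we extend the linear dependence on $d$ to arbitrary minimizers and minibatch noise under strong convexity. We also treat smooth convex losses with a low-rank minimizer, and stationarity for smooth nonconvex losses.
- We show that $O(d)$ measurements suffice to imitate, in expectation and up to a fixed tolerance, the three-point inequality of a convex projection. This is what allows acceleration.

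To our knowledge, no earlier polynomial-time ZO method finds global TT minimizers of general smooth, strongly convex losses.

## 2 Background

### 2.1 Tensorized Adapters

Let $\mathcal H=\mathbb R^{n_1\times\cdots\times n_N}$ with $N\ge2$ and $D=\prod_k n_k$. Norms are Frobenius norms. The unfolding $X^{\langle k\rangle}$ of $X\in\mathcal H$ has rows indexed by the first $k$ modes. Given positive integers $r_1,\dots,r_{N-1}$, and $r_0=r_N=1$, set

$$
\mathcal T_r=\{Y\in\mathcal H:\operatorname{rank}Y^{\langle k\rangle}\le r_k\ \text{ for } 1\le k<N\},\qquad d=\sum_{k=1}^N r_{k-1}n_kr_k .
$$

The elements of $\mathcal T_r$ are exactly the contractions of $N$ factors of sizes $r_{k-1}\times n_k\times r_k$ (Oseledets, 2011). Thus $d$ is the number of trainable parameters. For $N=2$ these are low-rank matrices. We regard the loss as a function of the weight update $W\in\mathcal H$.

### 2.2 Low-Rank Optimization and Sketching

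Allowing iterates of higher rank than the solution is a standard device for matrices (Jain et al., 2014). For tensors, the analysis of iterative thresholding by Rauhut et al. (2017) assumes an additional property of the truncation. Factored TT recovery has been analyzed from a spectral initialization (Qin et al., 2024). Globally convergent rank-adaptive solvers exist for operator equations with explicit low-rank data (Bachmayr and Dahmen, 2015).

Our sweep is the randomized TT-SVD of Huber et al. (2017), built on the range finder of Halko et al. (2011), with a little added noise. The sketching guarantees of Mahankali et al. (2022) and Cazeaux et al. (2026) lose a factor of $N$ in the rank or in the squared error.

The closest result to our three-point inequality is due to Cedillo Vayson de Pradenne and Cotler (2026, Theorem 2.4). By shrinking singular values, they compress an explicitly given tensor while preserving its overlap with all low-rank trains, with error independent of $N$. We also avoid a factor of $N$ by charging errors to discarded mass. In our setting, however, the tensor is unknown and only $O(d)$ measurements of it are available.

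## 3 Methods

### 3.1 Zeroth-Order Estimation

Let $\ell(W;\mathcal B)$ be the loss on a minibatch of size $B$, and let $f(W)=\mathbb E\,\ell(W;\mathcal B)$. As in AdaZeta, one minibatch may be evaluated at several points. Each evaluation counts as one query.

We need linear measurements of tensors $X=S-c\,\nabla\ell(P;\mathcal B)$, where $S$ and $P$ are known trains and $c\ne0$. We use

$$
\langle X,A\rangle\approx\langle S,A\rangle-c\,\frac{\ell(P+hA;\mathcal B)-\ell(P;\mathcal B)}{h}.\tag{1}
$$

Each returned loss value may carry an arbitrary error of size at most $Lh^2$, where $L$ is the smoothness constant. The error of (1) is then at most $|c|Lh(\|A\|^2/2+2)$.

The directions $A$ must have short descriptions. A *probe* on modes $k+1,\dots,N$ is the random train

$$
u(i_{k+1},\dots,i_N)=\omega^\top \Omega_{k+1}(i_{k+1})\cdots \Omega_N(i_N).\tag{2}
$$

Here $\omega\sim\mathcal N(0,I_\rho)$. The $\Omega_j(i)$ have independent $\mathcal N(0,1/\rho)$ entries and size $\rho\times\rho$, except that $\Omega_N(i)$ is $\rho\times1$. Such probes were studied by Rakhshan and Rabusseau (2020). Time is counted in real arithmetic operations and Gaussian samples.

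### 3.2 The ZetaSweep Framework

**Measuring sweep.** Fix $\gamma\in(0,1)$ and $\zeta>0$. Put $s_0=s_N=1$ and $s_k=\lceil r_k/\gamma^2\rceil+1$ otherwise. Then $s_k\le 3r_k/\gamma^2$, and

$$
q:=\sum_{k=1}^N s_{k-1}n_ks_k\le 9d/\gamma^4 .
$$

> **Algorithm 1: Sweep$(X)$**
>
> 1. Set $U_0=1$.
> 2. For $k=1,\dots,N-1$:
>    - Let $F_k=U_{k-1}\otimes I_{n_k}$, with $p_k$ columns, and write $M_k=F_k^\top X^{\langle k\rangle}$.
>    - For $j=1,\dots,s_k$, draw a fresh probe $u$ and measure $M_ku$. Then draw $g\sim\mathcal N(0,I_{p_k})$ and set $y_j=M_ku+\zeta g$.
>    - Let $C_k$ be an orthonormal basis of $\operatorname{span}(y_1,\dots,y_{s_k})$, and set $U_k=F_kC_k$.
> 3. Let $F_N=U_{N-1}\otimes I_{n_N}$, with $p_N$ columns. Measure $F_N^\top\operatorname{vec}X$, then add $\zeta g$ for a fresh $g\sim\mathcal N(0,I_{p_N})$. Call the result $y$.
> 4. Return $\widehat X=F_Ny$, the train with factors $C_1,\dots,C_{N-1},y$.

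Each entry of $M_ku$ is a measurement $\langle X,b\otimes u\rangle$, where $b$ is a column of $F_k$. Since $p_k\le s_{k-1}n_k$, a sweep takes at most $q$ measurements, hence $q+1$ queries. These form $N$ parallel rounds. The output has ranks at most $s_k$.

We call a sweep *ideal* if its measurements are exact and its probes are standard Gaussian vectors. For a run of $T$ sweeps and a failure tolerance $\beta$, we set

$$
Q=T(q+1),\qquad h=\frac{\beta\zeta}{3|c|LDQ},\qquad \rho=\lceil 36NQ^2/\beta^2\rceil .\tag{3}
$$

Lemma 2 in Appendix B shows that the run is then within total variation distance $\beta$ of an ideal run.

**Accelerated outer loop.** We substitute the sweep for the projection in an accelerated scheme of the type of Auslender and Teboulle (2006).

> **Algorithm 2: ZetaSweep**
>
> Input: $L$, $\mu$, $\kappa=L/\mu$, a positive bound $\Delta\ge f(0)-\inf f$, $\theta\in(0,1]$, and $\varepsilon,\beta\in(0,1/2]$.
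>
> Set $\alpha=(2\kappa)^{-1/2}$, $\gamma=\theta\alpha/2$, $T=\lceil(2/\alpha)\ln(10/\varepsilon)\rceil$ and $\zeta^2=\alpha\varepsilon\Delta/(4\mu q)$.
>
> Start from $W_0=Z_0=0$. For $t=0,\dots,T-1$, draw a fresh minibatch $\mathcal B_t$ and set
>
> 1. $P_t=(W_t+\alpha Z_t)/(1+\alpha)$;
> 2. $Z_{t+1}=\text{Sweep}(X_t)$, where $X_t=(1-\alpha)Z_t+\alpha P_t-(\alpha/\mu)\nabla\ell(P_t;\mathcal B_t)$;
> 3. $W_{t+1}=(1-\alpha)W_t+\alpha Z_{t+1}$.

The tensor $X_t$ is never formed. It is accessed only through (1).

### 3.3 Theoretical Analysis

Projection onto a convex set containing $Y$ satisfies $\|\widehat X-X\|^2+\|\widehat X-Y\|^2\le\|X-Y\|^2$. The sweep nearly satisfies this for each $Y$ in the nonconvex set $\mathcal T_r$.

**Theorem 1.** *For every $X\in\mathcal H$ and $Y\in\mathcal T_r$, the ideal sweep satisfies*

$$
(1-\gamma)\,\mathbb E\big[\|\widehat X-X\|^2+\|\widehat X-Y\|^2\big]\le\|X-Y\|^2+2\zeta^2q .
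$$

*Proof.* See Appendix A. ∎

We now list our assumptions, writing $f^*=\inf f$.

**A1:** Every $\ell(\cdot\,;\mathcal B)$ has an $L$-Lipschitz gradient on $\mathcal H$, and $f^*>-\infty$.

**A2:** The minibatch gradient is an unbiased estimate of $\nabla f$ with mean squared error at most $\sigma^2/B$.

**A3:** The function $f$ is $\mu$-strongly convex on $\mathcal H$.

We call the oracle *deterministic* if $\ell=f$, so that $\sigma=0$.

**Theorem 2.** *Assume A1–A3, and let $Y$ minimize $f$ over $\mathcal T_r$. Algorithm 2 uses*

$$
Q=O\big(d\,\kappa^{5/2}\theta^{-4}\log(1/\varepsilon)\big)
$$

*queries and $\operatorname{poly}(Q/\beta)$ time. Every query point is a train of ranks $\operatorname{poly}(Q/\beta)$. The ranks of $Z_T$ are at most $24\kappa r_k/\theta^2$, and $W_T$ is a sum of $T$ such trains. The law of $(W_T,Z_T)$ is within total variation distance $\beta$ of a law under which*

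$$
\mathbb E\Big[f(W_T)-f^*+\frac\mu2\|Z_T-Y\|^2\Big]\le(1+\theta)\big(f(Y)-f^*\big)+\frac{2\sigma^2}{B\sqrt{\mu L}}+\varepsilon\Delta .
$$

*Proof.* See Appendix C. ∎

So the method competes with the best adapter of the target ranks even when the unconstrained minimizer has full rank.

**Corollary 1.** *Assume A1 and a deterministic oracle. Suppose $f$ has a global minimizer $W^*\in\mathcal T_r$ with $\|W^*\|\le R$, and let $\varepsilon\le1/2$. Then a point with $f-f^*\le\varepsilon LR^2$ can be found with probability at least $2/3$, in time polynomial in the following query counts.*

*(a) Under A3, $O(d\kappa^{5/2}\log(\kappa/\varepsilon))$ queries suffice, with output ranks at most $24\kappa r_k$. With $O(d\kappa^{5/2}\log(\kappa N/\varepsilon))$ queries, the output can be taken in $\mathcal T_r$.*

*(b) If $f$ is only convex, $O(d\varepsilon^{-5/2}\log(1/\varepsilon))$ queries suffice, with output ranks $r_k\operatorname{poly}(1/\varepsilon)$.*

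*Proof.* See Appendix C. ∎

For the lower bound, call a format *standard* if all $n_k\ge2$ and

$$
r_k=\min(\bar r,\ n_1\cdots n_k,\ n_{k+1}\cdots n_N)
$$

for some integer $\bar r\ge2$.

**Theorem 3.** *Fix a standard format, $\kappa\ge2$ and $\varepsilon\le2^{-14}$. Any randomized algorithm that solves every instance of Corollary 1(a) with probability at least $2/3$ needs a query budget of*

$$
\Omega\big(d\log(1/\varepsilon)+d\min\{d,\sqrt\kappa,\varepsilon^{-1/2}\}\big).
$$

*This holds with exact values, arbitrary query points and unlimited computation. For fixed $\kappa$, the query complexity is therefore $\Theta(d\log(1/\varepsilon))$.*

*Proof.* Appendix D gives a reduction to the Euclidean lower bounds of Dorn et al. (2026). ∎

Without convexity, we control the slope in every adapter direction. Define

$$
\|G\|_{(r)}=\max\{\langle G,Y\rangle:Y\in\mathcal T_r,\ \|Y\|\le1\}.
$$

**Theorem 4.** *Assume A1 and a deterministic oracle. Let $\Delta\ge f(0)-f^*$ be positive and let $T\ge2$. Run $W_{t+1}=W_t-\mathrm{Sweep}(\nabla f(W_t))/L$ from $W_0=0$, with $\gamma^2=1/T$ and $\zeta^2=L\Delta/(Tq)$. This takes $Q=O(dT^3)$ queries and $\operatorname{poly}(Q/\beta)$ time. The iterates are within total variation distance $\beta$ of a law under which*

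$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_{(r)}^2\le\frac{14L\Delta}{T}.
$$

*Proof.* See Appendix E. ∎

## 4 Comparison with Existing Guarantees

**Optimizing the full tensor.** Take $N$ modes of size $n$ and ranks at most $\bar r$, with $\kappa$ and $\varepsilon$ fixed. Corollary 1(a) reduces the query count from order $n^N$ to $O(Nn\bar r^2)$. In standard formats, Theorem 3 shows that not knowing the TT subspaces costs only a constant factor over a $d$-dimensional convex problem.

**Optimizing the factors.** Factor gradients can vanish at poor points. In contrast, $\|\nabla f(W)\|_{(r)}=0$ forces $\nabla f(W)=0$, because $\mathcal T_r$ contains every coordinate tensor. A small value of this norm means that no additional adapter of the target ranks gives a steep descent direction.

**Several adapters.** If $\mathcal H$ is a direct sum of tensor spaces, sweep each block separately. The inequalities in Appendix A add over blocks. The upper bounds therefore hold with $d$ the total parameter count, and with $N$ and $D$ the largest order and block size.

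## 5 Conclusion

For well-conditioned, smooth, strongly convex losses, a TT solution with $d$ parameters can be found globally and in polynomial time with $O(d\log(1/\varepsilon))$ loss values. In standard formats this is optimal. The main open question is the exponent of $\kappa$, which our bounds place between $1/2$ and $5/2$ when $d$ and $1/\varepsilon$ are large.

## Limitations

The global guarantees require convexity in the weight tensor, which language-model losses generally lack. Only Theorem 4 dispenses with it. We report no experiments.

The iterates have higher ranks than the target, and the probe rank in (3) is a large polynomial that we have not optimized. We therefore claim polynomial memory, not the small footprint of AdaZeta. When $D$ is moderate, dense Gaussian probes can be used instead.

The step $h$ is proportional to $1/D$, so our analysis asks for order $\log D$ additional bits of precision in the loss values. Rounding errors in the algorithm's own arithmetic are not analyzed.

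## Appendix A: Proof of Theorem 1

We first show that the residual of a Gaussian range finder cannot concentrate on a fixed direction. Related estimates for expected projections appear in Dereziński and Rebrova (2024). The proof uses the classical method of integration by parts for Wishart resolvents.

**Lemma 1.** *Let $y_1,\dots,y_s$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ and $s\ge2$. Let $J$ be the orthogonal projection onto the orthogonal complement of their span. If $MM^\top\preceq\Sigma$ and $\|v\|=1$, then*

$$
\mathbb E\|JMv\|^2\le\frac{\mathbb E\operatorname{tr}(J\Sigma)}{s-1}.
$$

*Proof.* Rotate so that $\Sigma=\operatorname{diag}(a_i)$. Changing the sign of one coordinate in all samples preserves their law, so $\mathbb EJ$ is diagonal. Also $Mv=\Sigma^{1/2}w$ for some $\|w\|\le1$. Hence $\mathbb E\|JMv\|^2=\sum_iw_i^2a_i\mathbb EJ_{ii}$, and it suffices to prove

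$$
(s-1)\,a_i\,\mathbb EJ_{ii}\le\mathbb E\operatorname{tr}(J\Sigma).\tag{4}
$$

Let $\mathsf Y=[y_1,\dots,y_s]$. For $\lambda>0$, put $K=(\mathsf Y\mathsf Y^\top+\lambda I)^{-1}$ and $H=\lambda K$. Then $0\preceq H\preceq I$ and $K\mathsf Y\mathsf Y^\top=I-H$. In particular,

$$
\lambda(1-H_{ii})=\sum_{j,l}\mathsf Y_{lj}H_{il}\mathsf Y_{ij}.
$$

Differentiating the inverse gives

$$
\frac{\partial H_{il}}{\partial\mathsf Y_{lj}}=-H_{il}(Ky_j)_l-(Ky_j)_iH_{ll}.
$$

All these functions have polynomial growth, so $\mathbb E[\mathsf Y_{lj}\phi]=a_l\,\mathbb E[\partial\phi/\partial\mathsf Y_{lj}]$ applies to $\phi=H_{il}\mathsf Y_{ij}$. Using $\sum_j\mathsf Y_{ij}Ky_j=(I-H)e_i$, we obtain

$$
\lambda\,\mathbb E(1-H_{ii})=\mathbb E\Big[s\,a_iH_{ii}-\big(H\Sigma(I-H)\big)_{ii}-(1-H_{ii})\operatorname{tr}(H\Sigma)\Big].
$$

Since $(H\Sigma)_{ii}=a_iH_{ii}$, this rearranges to

$$
(s-1)a_i\,\mathbb EH_{ii}+\mathbb E(H\Sigma H)_{ii}=\mathbb E\big[(1-H_{ii})(\lambda+\operatorname{tr}(H\Sigma))\big].
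$$

Drop the nonnegative second term on the left and use $0\le 1-H_{ii}\le1$. As $\lambda\downarrow0$, we have $H\to J$ pointwise. Bounded convergence gives (4). ∎

We now prove the theorem. Because $\zeta>0$, each $C_k$ has $\min(p_k,s_k)$ columns almost surely, so the $p_k$ are deterministic.

Let $\Pi_k$ be the orthogonal projection on $\mathcal H$ that multiplies the $k$-th unfolding on the left by $U_kU_k^\top$. Put $\Pi_0=I$. On the $k$-th unfolding, $\Pi_{k-1}$ acts as $F_kF_k^\top$. Therefore $\Gamma_k=\Pi_{k-1}-\Pi_k$ acts as $F_kJ_kF_k^\top$, where $J_k=I-C_kC_k^\top$.

The ranges of the $\Pi_k$ are nested. So the $\Gamma_k$ are mutually orthogonal projections, and their sum is $I-\Pi$, where $\Pi=\Pi_{N-1}$.

Let the columns of $V_k$ be an orthonormal basis of the row space of $Y^{\langle k\rangle}$. There are at most $r_k$ of them, and they are deterministic. The $k$-th unfolding of $\Gamma_kY$ is unchanged by right multiplication by $V_kV_k^\top$. That of $\Gamma_kX$ is $F_kJ_kM_k$. Hence

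$$
2\langle\Gamma_kX,\Gamma_kY\rangle\le2\|J_kM_kV_k\|\,\|\Gamma_kY\|\le\gamma^{-1}\|J_kM_kV_k\|^2+\gamma\|\Gamma_kY\|^2 .
$$

Conditional on the earlier modes, the vectors $y_j$ at mode $k$ are independent with law $\mathcal N(0,M_kM_k^\top+\zeta^2I)$. Apply Lemma 1 to each column of $V_k$, and use $r_k/(s_k-1)\le\gamma^2$ and $\|J_kM_k\|=\|\Gamma_kX\|$. This gives

$$
\mathbb E\|J_kM_kV_k\|^2\le\gamma^2\big(\mathbb E\|\Gamma_kX\|^2+\zeta^2p_k\big).
$$

Write $X_\perp=(I-\Pi)X$ and $Y_\perp=(I-\Pi)Y$. Summing over $k$ and using orthogonality,

$$
2\,\mathbb E\langle X_\perp,Y_\perp\rangle\le\gamma\,\mathbb E\big[\|X_\perp\|^2+\|Y_\perp\|^2\big]+\gamma\zeta^2\sum_{k<N}p_k .\tag{5}
$$

Now $\|X-Y\|^2=\|\Pi(X-Y)\|^2+\|X_\perp-Y_\perp\|^2$. Expanding the last term and applying (5),

$$
(1-\gamma)\,\mathbb E\big[\|\Pi(X-Y)\|^2+\|X_\perp\|^2+\|Y_\perp\|^2\big]\le\|X-Y\|^2+\gamma\zeta^2\sum_{k<N}p_k .
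$$

Finally, $\widehat X=\Pi X+\zeta F_Ng$ with $g$ independent and centered. Thus

$$
\mathbb E\|\widehat X-X\|^2=\mathbb E\|X_\perp\|^2+\zeta^2p_N,
$$

$$
\mathbb E\|\widehat X-Y\|^2=\mathbb E\big[\|\Pi(X-Y)\|^2+\|Y_\perp\|^2\big]+\zeta^2p_N .
$$

Add these and use $\sum_{k\le N}p_k\le q$. ∎

## Appendix B: Simulating Ideal Sweeps

**Lemma 2.** *Under A1 and the choices (3), the outputs of the $T$ sweeps in Algorithm 2, or in Theorem 4, are jointly within total variation distance $\beta$ of those of the ideal run.*

*Proof.* We use two Gaussian bounds. First,

$$
\mathrm{TV}\big(\mathcal N(m,\zeta^2I),\mathcal N(m+e,\zeta^2I)\big)\le\|e\|/(2\zeta).
$$

Second, for positive definite $\Sigma$ and $\Sigma'$ (Devroye et al., 2018, Theorem 1.1),

$$
\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|.
$$

Give both runs the same minibatches and couple the measured vectors one at a time. Suppose the runs agree so far, and the next vector has $p$ entries.

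**Probe moments.** Write (2) as $u=\Theta^\top\omega$. The vector $\Theta x$ is computed by contracting the modes of $x$ from right to left. Each stage multiplies a matrix $\Xi$ by an independent matrix $\Omega$ with $\rho$ rows and independent $\mathcal N(0,1/\rho)$ entries. Conditional on $\Xi$,

$$
\mathbb E\|\Omega\Xi\|^2=\|\Xi\|^2,\qquad
\mathbb E\|\Omega\Xi\|^4=\|\Xi\|^4+\tfrac2\rho\|\Xi\Xi^\top\|^2\le\big(1+\tfrac2\rho\big)\|\Xi\|^4 .
$$

Consequently $\mathbb E\|\Theta x\|^2=\|x\|^2$ and $\mathbb E\|u\|^2\le D$. Since $\rho\ge2N$,

$$
\operatorname{Var}\|\Theta x\|^2\le\big((1+2/\rho)^N-1\big)\|x\|^4\le(4N/\rho)\|x\|^4 .\tag{6}
$$

**Finite differences.** Every direction in (1) has $\mathbb E\|A\|^2\le D$. The error vector $e$ therefore satisfies $\mathbb E\|e\|\le3|c|LhDp$. The noise $\zeta g$ is drawn after $e$ is determined. By the first Gaussian bound, removing $e$ changes the law by at most $3|c|LhDp/(2\zeta)=\beta p/(2Q)$.

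**Structured probes.** Conditional on $\Theta$, the vector $Mu+\zeta g$ is centered Gaussian with covariance $\Sigma'=M\Theta^\top\Theta M^\top+\zeta^2I$. Its ideal covariance is $\Sigma=MM^\top+\zeta^2I$.

The rows $w_i$ of $\Sigma^{-1/2}M$ have norm at most one. The entries of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$ are $\langle\Theta w_i,\Theta w_j\rangle-\langle w_i,w_j\rangle$. By polarization and (6), each has root mean square at most

$$
\tfrac14\sqrt{4N/\rho}\,\big(\|w_i+w_j\|^2+\|w_i-w_j\|^2\big)\le2\sqrt{N/\rho}.
$$

By the second Gaussian bound and averaging over $\Theta$, making the probe ideal changes the law by at most $3p\sqrt{N/\rho}\le\beta p/(2Q)$. The last vector of a sweep uses no probe and incurs only the finite-difference error.

Each vector can thus be coupled with failure probability at most $\beta p/Q$. The lengths $p$ sum to at most $Q$, so a union bound finishes the proof. ∎

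Every direction $b\otimes u$ is a train of ranks at most $\max(\rho,\max_ks_k)$. Every iterate is a linear combination of at most $T$ sweep outputs. Sums and inner products of trains take polynomial time (Oseledets, 2011), and only the small matrices $C_k$ need to be orthogonalized. Since $N,n_k,s_k,T\le Q$, the running time and all query ranks are $\operatorname{poly}(Q/\beta)$.

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We have $\gamma^2=\theta^2/(8\kappa)$. This gives $s_k\le24\kappa r_k/\theta^2$ and $q\le576\,d\kappa^2/\theta^4$, and hence the rank and query bounds. By Appendix B, it remains to analyze the ideal run. The comparator $Y$ exists because $\mathcal T_r$ is closed and $f$ is coercive. Define

$$
\Psi_t=f(W_t)-f^*+\tfrac\mu2\|Z_t-Y\|^2 .
$$

Fix a step and drop its index. Write $G=\nabla\ell(P;\mathcal B)=\nabla f(P)+\xi$. Following Lan (2012), we absorb the noise by doubling the curvature. For any $H\in\mathcal H$, smoothness and $-\langle\xi,H\rangle\le\|\xi\|^2/(2L)+L\|H\|^2/2$ give

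$$
f(P+H)\le m+L\Big\|H+\frac G{2L}\Big\|^2,\qquad m:=f(P)-\frac{\|G\|^2}{4L}+\frac{\|\xi\|^2}{2L}.\tag{7}
$$

Taking $H=-G/(2L)$ shows that $m\ge f^*$.

Since $\alpha^2=\mu/(2L)$ and $W+\alpha Z=(1+\alpha)P$, we have $(1-\alpha)W+\alpha X=P-G/(2L)$. Therefore

$$
W^+-P=-G/(2L)+\alpha(Z^+-X).
$$

Substituting this into (7) yields $f(W^+)\le m+\frac\mu2\|Z^+-X\|^2$. Theorem 1 and $m\ge f^*$ then give

$$
(1-\gamma)\,\mathbb E[\Psi^+\mid \text{past},\mathcal B]\le m-f^*+\tfrac\mu2\|X-Y\|^2+\mu\zeta^2q .\tag{8}
$$

Put $S=(1-\alpha)Z+\alpha P$, so that

$$
\tfrac\mu2\|X-Y\|^2=\tfrac\mu2\|S-Y\|^2+\alpha\langle G,Y-S\rangle+\frac{\|G\|^2}{4L}.
$$

The last term cancels the corresponding term in $m$. For the first term, convexity of the squared norm gives

$$
\|S-Y\|^2\le(1-\alpha)\|Z-Y\|^2+\alpha\|P-Y\|^2.
$$

For the middle term, $\alpha(Z-P)=P-W$ implies $\alpha(Y-S)=\alpha(Y-P)+(1-\alpha)(W-P)$. Averaging over the minibatch and using A2 and A3,

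$$
\mathbb E\,\alpha\langle G,Y-S\rangle\le\alpha\Big(f(Y)-f(P)-\tfrac\mu2\|P-Y\|^2\Big)+(1-\alpha)\big(f(W)-f(P)\big).
$$

Insert these bounds into (8). The terms $f(P)$ and $\|P-Y\|^2$ cancel, leaving

$$
(1-\gamma)\,\mathbb E\Psi_{t+1}\le(1-\alpha)\,\mathbb E\Psi_t+\alpha\big(f(Y)-f^*\big)+\frac{\sigma^2}{2LB}+\mu\zeta^2q .
$$

We have $(1-\alpha)/(1-\gamma)\le1-\alpha/2$ and $\alpha/(\alpha-\gamma)\le1+\theta\le2$. Summing the geometric series gives

$$
\mathbb E\Psi_T\le e^{-\alpha T/2}\Psi_0+(1+\theta)\big(f(Y)-f^*\big)+\frac{\sigma^2}{\alpha LB}+\frac{2\mu\zeta^2q}{\alpha}.
$$

Let $W^*$ be the unconstrained minimizer. Since $0\in\mathcal T_r$, we have $f(Y)\le f(0)$. Strong convexity therefore gives

$$
\tfrac\mu2\|Y\|^2\le\mu\|Y-W^*\|^2+\mu\|W^*\|^2\le4\Delta,
$$

so $\Psi_0\le5\Delta$. By the choices of $T$ and $\zeta$, the first and last terms in the bound on $\mathbb E\Psi_T$ are each at most $\varepsilon\Delta/2$. Finally, $\alpha L=\sqrt{\mu L/2}$. ∎

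**Proof of Corollary 1.** Use $\theta=1$, $\beta=1/6$ and $\Delta=LR^2/2$. It suffices to make the expected error of the ideal run at most $\varepsilon LR^2/6$. Markov's inequality and Lemma 2 then bound the failure probability by $1/3$.

(a) Here $Y=W^*$. Run Algorithm 2 with accuracy $\varepsilon/(3\kappa)$ and return $Z_T$. Smoothness gives

$$
\mathbb E[f(Z_T)-f^*]\le\tfrac L2\,\mathbb E\|Z_T-W^*\|^2\le\kappa\,\mathbb E\Psi_T\le\varepsilon LR^2/6.
$$

Deterministic TT rounding produces, in polynomial time, a point $Z'\in\mathcal T_r$ with $\|Z'-Z_T\|\le\sqrt{N-1}\,\operatorname{dist}(Z_T,\mathcal T_r)$ (Oseledets, 2011). Then $\|Z'-W^*\|^2\le2N\|Z_T-W^*\|^2$. For the second claim, it therefore suffices to replace $\varepsilon$ by $\varepsilon/(2N)$.

(b) Put $\varepsilon'=\varepsilon/12$ and $\mu=\varepsilon'L$. Apply Theorem 2, with accuracy $\varepsilon'$, to $f_\mu=f+\frac\mu2\|\cdot\|^2$. Its condition number is at most $2/\varepsilon'$, and

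$$
f^*\le\min f_\mu\le\min_{\mathcal T_r}f_\mu\le f^*+\mu R^2/2 .
$$

Thus $\Delta$ remains a valid bound on the initial gap, and

$$
\mathbb E[f(W_T)-f^*]\le\mu R^2+\varepsilon'\Delta+\mu R^2/2=2\varepsilon'LR^2=\varepsilon LR^2/6.\qquad∎
$$

## Appendix D: Proof of Theorem 3

We use the following results of Dorn et al. (2026, Theorem 2.5 and Corollary 2.4). Consider $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^m$ whose minimizer has norm at most $R$. A randomized algorithm that reaches error $\varepsilon LR^2$ on all of them with probability at least $2/3$, from exact values, needs a budget of at least

- $\dfrac{3m}{4000}\cdot\dfrac{\ln(1/\varepsilon)}{\ln3}$, if $\mu=L/2$ and $\varepsilon\le2^{-14}$;
- $\dfrac m{4096}\min\{m,\sqrt\kappa,\varepsilon^{-1/2}\}$, if $\varepsilon\le1/32$.

The first bound persists for $\mu\le L/2$, since the class only grows.

We next find a linear subspace $\mathcal S\subseteq\mathcal T_r$ of dimension $m\ge d/36$. Define $r'_k$ as in a standard format, with $\lfloor\bar r/2\rfloor$ in place of $\bar r$. Then $r_k'\ge r_k/3$, and

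$$
r'_k\le n_kr'_{k-1},\qquad r'_{k-1}\le n_kr'_k .
$$

Put $c_k=r'_{k-1}n_kr'_k$. Under these two inequalities, the tensors with TT ranks exactly $r'$ form a nonempty manifold of dimension

$$
m=\sum_{k=1}^Nc_k-\sum_{k=1}^{N-1}(r'_k)^2
$$

(Holtz et al., 2012; Uschmajew and Vandereycken, 2020). Of the two ranks adjacent to factor $k$, the larger has square at most $c_k$. The smaller has square at most $c_k/2$, because $n_k\ge2$. Hence $\sum_{k=1}^{N-1}(r'_k)^2\le\frac34\sum_kc_k$, and $m\ge\frac14\sum_kc_k\ge d/36$.

Let $\mathcal S$ be any tangent space of this manifold. If the $k$-th unfolding of its base point is $UV^\top$, then that of a tangent vector has the form $\dot UV^\top+U\dot V^\top$. Its rank is at most $2r_k'\le\bar r$, and at most either matrix dimension. So it is at most $r_k$, which proves $\mathcal S\subseteq\mathcal T_r$.

Given a function $\varphi$ of the above class on $\mathcal S\cong\mathbb R^m$, and the orthogonal projection $\Pi_{\mathcal S}$, define

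$$
f(W)=\varphi(\Pi_{\mathcal S}W)+\tfrac\mu2\|W-\Pi_{\mathcal S}W\|^2 .
$$

This function is $L$-smooth and $\mu$-strongly convex. Its minimizer lies in $\mathcal T_r$ and has norm at most $R$. Each value of $f$ costs one value of $\varphi$, and $\varphi(\Pi_{\mathcal S}W)-\min\varphi\le f(W)-f^*$. Both lower bounds therefore transfer. The matching upper bound for fixed $\kappa$ is Corollary 1(a). ∎

## Appendix E: Proof of Theorem 4

The query count is $T(q+1)\le T(9dT^2+1)$. By Appendix B, it remains to analyze the ideal run.

Fix a step and write $G=\nabla f(W_t)$. Choose $Y_1$ attaining $\|G\|_{(r)}$, and put $\tau^2=\|G\|^2+\zeta^2q$. Apply (5) with $X=G$ and $Y=\tau Y_1$:

$$
\tau\|G\|_{(r)}=\mathbb E\langle\Pi G,Y\rangle+\mathbb E\langle X_\perp,Y_\perp\rangle\le\tau\,\mathbb E\|\Pi G\|+\gamma\tau^2 .
$$

Dividing by $\tau$ and squaring gives

$$
\|G\|_{(r)}^2\le2\,\mathbb E\|\Pi G\|^2+2\gamma^2\big(\|G\|^2+\zeta^2q\big).\tag{9}
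$$

The sweep returns $\Pi G+\zeta F_Ng$. Smoothness therefore implies, conditional on $W_t$,

$$
\mathbb Ef(W_{t+1})\le f(W_t)-\frac{\mathbb E\|\Pi G\|^2}{2L}+\frac{\zeta^2q}{2L}.
$$

Write $G_t$ and $\Pi^{(t)}$ for the gradient and projection at step $t$. Since $T\zeta^2q=L\Delta$, summing over steps gives

$$
\sum_{t<T}\mathbb E\|\Pi^{(t)}G_t\|^2\le3L\Delta,\qquad \mathbb Ef(W_t)-f^*\le\tfrac32\Delta\quad(t\le T).
$$

The inequality $\|\nabla f\|^2\le2L(f-f^*)$ then gives $\mathbb E\|G_t\|^2\le3L\Delta$. Averaging (9) over $t$, with $\gamma^2=1/T$, yields

$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|_{(r)}^2\le\frac{6L\Delta}{T}+\frac2T\,(3L\Delta+L\Delta)=\frac{14L\Delta}{T}.\qquad∎
$$
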